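# The overload threshold of the general single-source Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source Capacitated Facility Location Problem, capacities are hard and each of the $n$ customers is served entirely by one facility. For general (non-metric) connection costs, a logarithmic approximation ratio is known when every capacity may be doubled. We show that the factor 2 cannot be lowered. For all fixed $\epsilon,\delta>0$, unless P = NP, no polynomial-time algorithm that multiplies capacities by at most $2-\epsilon$ achieves ratio $2^{(\log n)^{1-\delta}}$. This holds with equal capacities, unit construction costs, two demand values and at most three eligible sites per customer, even if a feasible solution is supplied. For arbitrary integer capacities and integer demands bounded by a constant $D\ge2$, the least overload that permits a polylogarithmic ratio is exactly $2-1/D$, again unless P = NP. For a constant common capacity $K$, limiting loads to $2K-t$, where $32\le t\le K$, forces a ratio $\Omega(t)$ unless NP $\subseteq$ BPP.

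**Key-words**: facility location, hard capacities, set covering, machine activation, inapproximability.

## 1 Introduction

An instance of the single-source Capacitated Facility Location Problem (CFLP) consists of $n$ customers with demands and $m$ sites with capacities and construction costs. Each customer must be connected to one open site, within the capacities, at minimum total cost. We study the general problem, in which connection costs are arbitrary. It contains the Set Covering Problem, so a ratio of about $\ln n$ is the best one can hope for [12, 10]. For soft capacities, where a site may buy any number of production lines, Alfandari [2] obtained the ratio $(1+\epsilon)H(n)$, with $H(n)=\sum_{i\le n}1/i$. He asked whether a ratio $O(\ln n)$ is also attainable with hard capacities.

Feasibility of CFLP is NP-complete, so the question needs a relaxation. One can supply a feasible solution with the input, or allow the capacities to be exceeded. A *$(\rho,R)$-approximation* is a polynomial-time algorithm that, on every feasible instance, loads each site to at most $\rho$ times its capacity and pays at most $R$ times the optimum for the true capacities. We call $\rho$ the *overload*. The question is then how much overload a logarithmic ratio requires.

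With unit demands, none is required [23, 3]. With arbitrary demands, metric costs and equal capacities, Bateni and Hajiaghayi [4] showed that $1+\epsilon$ suffices. The general problem has been studied in scheduling under the name *machine activation*. Khuller, Li and Saha [15] gave a $(2,1+\ln n)$-approximation when only construction costs are paid. Connection costs are treated there and in [17]; see also [13]. The factor 2 comes from the rounding of Lenstra, Shmoys and Tardos [16, 20], which may add one customer to each site. On the negative side, the natural linear relaxation has a large gap when capacities are respected [15]. The only hardness bound on the overload that we know of is $3/2$, inherited from the feasibility problem [16].

One might expect an overload below 2 to suffice, at least for equal capacities. Without costs, this case is the restricted assignment problem. There, overload $11/6+\epsilon$ is attainable in quasi-polynomial time [14], and a constant below 2 is attainable in polynomial time for two demand values [6].

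We prove that with construction costs the threshold is exactly 2, unless P = NP. For every fixed smaller overload it is NP-hard to achieve ratio $2^{(\log n)^{1-\delta}}$, even for equal capacities and two demand values. The question of [2] therefore has a negative answer even when a feasible solution is supplied and every capacity is increased by 99%. It also follows that the guarantee of [15] is asymptotically optimal in both parameters. We further determine the threshold when demands are bounded integers, or are bounded by a fraction of the capacity, and we give a linear lower bound for bounded capacities.

The reduction uses a familiar device from scheduling [16, 6]: a site that holds either one large customer or $D$ small ones. When the large customer arrives, a feasible solution must move all the small ones, whereas an overloaded solution need move only a few. We arrange that moving even a few is expensive, because their destinations cannot be shared. This leads to a promise version of the monotone satisfying assignment problem of [1, 9]. We prove it hard by a product construction that extends Feige's multi-prover system [12] to verifiers with more than two queries. Its use of dense sets of words is reminiscent of Verbitsky [22].

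Section 2 states the problem and relates it to a covering problem. Section 3 gives the upper bounds against which our results are measured. Sections 4 and 5 prove hardness of the covering problem. Section 6 derives the theorems.

## 2 Problem statement and reformulation

Let $I$ be the set of customers and $J$ the set of sites. Demands $d_i$ and capacities $K_j$ are positive integers. Construction costs $f_j$ are non-negative integers, and connection costs $c_{ij}$ are non-negative integers or $\infty$. Site $j$ is *eligible* for customer $i$ if $c_{ij}<\infty$. We assume that $d_i\le K_j$ for eligible pairs. With variables $x_{ij}$ for eligible pairs only, CFLP is

$$\text{Minimize}\quad \sum_{j} f_jy_j+\sum_{i,j}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad\sum_j x_{ij}=1\quad\text{for } i\in I\tag{2}$$

$$\sum_i d_ix_{ij}\le K_jy_j\quad\text{for } j\in J\tag{3}$$

$$x_{ij},\,y_j\in\{0,1\}.\tag{4}$$

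Its optimum is denoted by OPT. An *assignment* sends each customer to an eligible site and opens the sites that it uses. The left side of (3) is the *load* of $j$. We write $\log$ for the binary logarithm and QP for deterministic quasi-polynomial time.

**Definition 1.** An *option system* of width $D$ consists of a finite set $Z$ of elements and a family $G$ of groups. Each group is a non-empty list of *options*, and each option is a $D$-tuple of elements.

(i) A set $X\subseteq Z$ *$t$-hits* a group if some option of the group has at least $t$ entries in $X$, counted with multiplicity.

(ii) For $1\le t\le D$, $\tau_t$ is the minimum size of a set that $t$-hits every group.

(iii) The *congestion* is the largest number of times that one element can occur when one option is chosen in each group.

Computing $\tau_1$ is a set covering problem. We shall see that the picture changes completely at $\tau_2$.

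**Definition 2.** Consider an option system of width $D\ge2$, an integer $K\ge D$, and an integer $K'$ at least equal to the congestion. The CFLP instance $\Gamma(K,K')$ has an *element site* of cost 1 and capacity $K'$ for each $z\in Z$. For each group, with options $o_1,\dots,o_p$, it also has:

(i) *selector sites* $\alpha_1,\dots,\alpha_p$ and *relay sites* $\beta_1,\dots,\beta_{p-1}$, of cost 0 and capacity $K$;

(ii) $p$ *large customers* of demand $D$, the $h$-th of which may use $\alpha_h$ and those of $\beta_{h-1},\beta_h$ that exist;

(iii) for each entry $z$ of each option $o_h$, an *entry customer* of demand 1, which may use $\alpha_h$ and the element site $z$;

(iv) for each selector and each relay, $K-D$ customers of demand 1 which may use only that site.

The listed connections cost 0, and all others cost $\infty$.

All demands are 1 or $D$, and each customer has at most three eligible sites.

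**Proposition 1.** *(a) A feasible solution of $\Gamma(K,K')$ can be written down in polynomial time, and $\mathrm{OPT}\le\tau_D$.*

*(b) Let $1\le t\le D$. An assignment that loads every selector and relay to at most $K+D-t$ opens at least $\tau_t$ element sites.*

**Proof.** (a) Choose any option $o_h$ in each group. Send large customer $h$ to $\alpha_h$. Send large customer $h'$ to $\beta_{h'}$ if $h'<h$, and to $\beta_{h'-1}$ if $h'>h$. Send the entry customers of $o_h$ to their element sites, and all other entry customers to their selectors. Every selector and relay has load $K$, and every element site has load at most $K'$. If $X$ $D$-hits every group, the options can be chosen with all their entries in $X$. The cost is then at most $|X|$.

(b) A relay with two large customers would have load $K+D$. Each group has one more large customer than it has relays, so some selector $\alpha_h$ of the group receives a large customer. With the customers of (iv), this already gives load $K$. At most $D-t$ entry customers of $o_h$ can stay at $\alpha_h$, so at least $t$ of them use element sites. Hence the open element sites $t$-hit every group. □

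Since $\tau_t\le|Z|$, the resulting bound on the cost remains valid if $\infty$ is replaced by the finite cost $|Z|$.

## 3 Greedy heuristic at the threshold

The next proposition is essentially known [15, 13, 17]. We include a proof because we need the exact bound on the loads.

**Proposition 2.** *Let $D_j$ be the largest demand of a customer for which $j$ is eligible. For every fixed $\epsilon>0$ and every feasible instance, one can find in polynomial time an assignment of cost at most $(1+\epsilon)(\ln n+7)\,\mathrm{OPT}$ in which each site $j$ has load at most $K_j+D_j-1$.*

**Proof.** By trying the powers of $1+\epsilon$, we may assume that we know $B$ with $\mathrm{OPT}\le B\le(1+\epsilon)\mathrm{OPT}$. For the case $\mathrm{OPT}=0$ we also try $B=1/(n+7)$, which gives an integer cost below 1. Discard the sites with $f_j>B$.

For $W\subseteq J$, let $\psi(W)$ be the minimum of

$$\sum_{i,j}c_{ij}x_{ij}+4B\sum_i\Big(1-\sum_jx_{ij}\Big)$$

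over all $x\ge0$ supported on eligible pairs with $j\in W$, subject to $\sum_jx_{ij}\le1$ and $\sum_id_ix_{ij}\le K_j$. In the variables $d_ix_{ij}$, the quantity $4Bn-\psi(W)$ is the optimal profit of a transportation problem. It is therefore non-decreasing and submodular in $W$ [18].

Start from $W=\emptyset$. While $\psi(W)>2B$, add the site with the least ratio of construction cost to positive decrease of $\psi$. Put $e=\psi(W)-B$, and let $e'$ be its value after a step. The sites $W^*$ of an optimal solution cost at most $B$ and satisfy $\psi(W^*)\le B$. By submodularity, their individual decreases sum to at least $e$. The chosen site therefore costs at most $B(e-e')/e$.

In every step but the last, $e'>B$ and this cost is at most $B\ln(e/e')$. The last site costs at most $B$. The total construction cost is thus at most $B(\ln(4n)+1)$. At the end we have a vector $x$ with connection cost at most $2B$ and $\sum_{i,j}x_{ij}\ge n-1/2$.

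We round as in [20]. At each site, list the customers by non-increasing demand and pour their fractions $x_{ij}$ into consecutive slots of size 1. Only the last slot may be incomplete, and it is non-empty. This gives a fractional matching between customers and slots, which is a convex combination of matchings. Those that match all customers have total weight at least $1/2$. A minimum-cost matching of all customers therefore costs at most $4B$, and the total cost is at most $(\ln n+7)B$.

The customer matched to the first slot of $j$ has demand at most $D_j$. A customer matched to a later slot has demand at most the fractional load of the preceding slot. The last slot has positive fractional load, so the load of $j$ is less than $D_j+K_j$. The load is an integer, which gives the claim. □

Suppose that all capacities equal $K$, the demands are 1 and $K$, and $c_{ij}\in\{0,\infty\}$. Then the ratio improves to $H(K)$. Allow each site at most $K$ customers, of which at most one is large. This relaxes the capacity and keeps loads at most $2K-1$. The number of customers that a set of sites can serve is then a maximum flow into that set of sinks. It is submodular, and Wolsey's theorem [23] gives ratio $H(K)$.

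The next observation shows that, for equal capacities, our reduction needs three eligible sites per customer.

**Proposition 3.** *If all capacities equal $K$, $c_{ij}\in\{0,\infty\}$, and each customer has at most two eligible sites, there is a $(63/32,\,9)$-approximation.*

**Proof.** We use the following result of Ebenlendr, Krčál and Sgall [11] for customers with at most two eligible sites and demands at most $T$. Suppose that a fractional assignment has loads at most $T$, and gives each site a total fraction at most 1 of the customers of demand above $T/2$. Then an assignment with loads at most $7T/4$ can be found in polynomial time.

Minimize $\sum_j f_jy_j$ over the fractional assignments satisfying these conditions for $T=K$, with $x_{ij}\le y_j$. The value is at most OPT. Move each fraction smaller than $1/9$ to the customer's other site. Loads grow by a factor at most $9/8$. If a customer of demand above $K/2$ has its fraction at $j$ raised, every other such customer had a fraction below $1/9$ at $j$ and has left. So the conditions hold for $T=9K/8$. Only sites with $y_j\ge1/9$ remain in use, and we apply the result to these sites. □

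## 4 Hardness of option systems

A *$q$-ary constraint system*, with $q\ge2$, has variables over an alphabet $\Sigma$ and a family $\mathcal C$ of $N$ constraints. Constraint $C$ reads variables $\operatorname{var}(C,1),\dots,\operatorname{var}(C,q)$ and has a set of accepted answers in $\Sigma^q$. The *value* of the system is the largest fraction of constraints that can be satisfied simultaneously. Put $M=N|\Sigma|$. We use four published forms of the PCP theorem.

**Lemma 1.** *For each row below, a Boolean formula of size $\nu$ can be transformed deterministically, in time polynomial in $\nu$ and $M^q$, into a $q$-ary constraint system. The value is 1 if the formula is satisfiable, and at most $s$ otherwise. The constants $b\ge1$ and $0<\delta<1$ are arbitrary.*

| | $q$ | $s$ | $M$ | Source |
|---|---|---|---|---|
| (a) | 2 | $(\log\nu)^{-b}$ | $\nu^{O(1)}$ | [10] |
| (b) | 2 | $2^{-(\log\nu)^b}$ | $2^{O((\log\nu)^{b+1})}$ | [19] |
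| (c) | $O(1)$ | $2^{-(\log\nu)^{1-\delta}}$ | $\nu^{O(1)}$ | [7] |
| (d) | $(\log\log\nu)^{O(1)}$ | $\nu^{-\Omega(1)}$ | $\nu^{O(1)}$ | [8] |

We assume that each constraint reads $q$ distinct variables, replacing repeated queries by dummy variables. We also assume that each constraint accepts some answer, since otherwise the formula is visibly unsatisfiable.

Variables may occur with different frequencies, and the following device evens them out. A *test* is a tuple $(C;C_1,\dots,C_q)$ of constraints with $\operatorname{var}(C_a,a)=\operatorname{var}(C,a)$ for every $a\in[q]=\{1,\dots,q\}$. In a *random test*, $C$ is uniform, and given $C$ the $C_a$ are chosen independently and uniformly subject to this condition. Each $C_a$ is then uniform on $\mathcal C$.

**Lemma 2.** *Suppose that the value is at most $s$. For $a\in[q]$ and $C'\in\mathcal C$, let $L_a(C')\subseteq\Sigma$ have size at most $\lambda$. For a random test, the probability that $C$ accepts some answer $w$ with $w_a\in L_a(C_a)$ for all $a$ is at most $(q\lambda)^qs$.*

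**Proof.** Let $p$ be this probability. Give each variable $v$ a value independently, as follows. Choose $a\in[q]$ uniformly, then a uniform $C'$ with $\operatorname{var}(C',a)=v$, then a uniform member of $L_a(C')$. If one of these choices is impossible, use any value.

Fix $C$. With probability $q^{-q}$, the variable $\operatorname{var}(C,a)$ chooses the index $a$ for every $a$. Given this event, the constraints chosen by these variables are distributed as $C_1,\dots,C_q$ in a random test. If their lists contain an accepted answer, it is selected with probability at least $\lambda^{-q}$. Averaging over $C$ gives $p\,(q\lambda)^{-q}\le s$. □

Lemma 2 applies only when all $q$ parts of an answer are present. We need a system in which a small fraction of the entries of an option is already enough. We therefore run several tests at once, and let each entry carry one part of the answer to each test.

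Words $\sigma_1,\dots,\sigma_D\in[q]^r$ are called *$t$-separating* if, for any $t$ of them, there is a coordinate at which these $t$ words show all $q$ letters.

**Definition 3.** Given a constraint system and words $\sigma_1,\dots,\sigma_D\in[q]^r$, the *product system* is the following option system of width $D$.

(i) A *position* is a member of $[D]\times\mathcal C^r$. There are $P=DN^r$ positions. An element is a position together with a *label* in $\Sigma^r$.

(ii) There is a group for each sequence of $r$ tests $(C^l;C^l_1,\dots,C^l_q)$, $l=1,\dots,r$.

(iii) This group has an option for each sequence $w^1,\dots,w^r$ in which $w^l$ is accepted by $C^l$. Entry $h$ of the option has position and label

$$\big(h,\;C^1_{\sigma_h(1)},\dots,C^r_{\sigma_h(r)}\big)\qquad\text{and}\qquad\big(w^1_{\sigma_h(1)},\dots,w^r_{\sigma_h(r)}\big).\tag{5}$$

The product system has size $D\cdot M^{O(qr)}$. The entries of an option are distinct, so the congestion is at most $|G|$. The position of entry $h$ depends on the group but not on the option. A *random group* consists of $r$ independent random tests.

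**Lemma 3.** *If the value is 1, then $\tau_D\le P$. If the value is at most $s$ and the words are $t$-separating, then for every set $X$ of elements and every $\lambda>0$,*

$$\Pr[X\text{ $t$-hits a random group}]\le\frac{D|X|}{\lambda P}+r\,(qD\lambda)^qs.\tag{6}$$

**Proof.** Let $\phi$ satisfy all constraints. At each position $(h,C'_1,\dots,C'_r)$, take the label whose $l$-th component is $\phi(\operatorname{var}(C'_l,\sigma_h(l)))$. By the definition of a test, these $P$ elements contain, in every group, all entries of the option given by $\phi$.

For the second claim, call a position *heavy* if more than $\lambda$ elements of $X$ lie at it. There are at most $|X|/\lambda$ heavy positions. In a random group, the position of entry $h$ is uniform among the $P/D$ positions with first component $h$. So the probability that the group has a heavy position is at most the first term of (6).

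Suppose that the group has no heavy position and is $t$-hit. Since the words are $t$-separating, there are a coordinate $l$ and indices $h_1,\dots,h_q$ such that $\sigma_{h_a}(l)=a$ for all $a$, and entries $h_1,\dots,h_q$ of a single option belong to $X$. There are at most $rD^q$ choices of $(l,h_1,\dots,h_q)$. Fix one, and condition on all tests other than the $l$-th.

By (5), the position of entry $h_a$ is now a function of $C^l_a$ alone. Denote this function by $p_a$. Let $L_a(C')$ be empty if $p_a(C')$ is heavy. Otherwise let it consist of the $l$-th components of the labels of $X$ at $p_a(C')$. These lists have size at most $\lambda$ and do not depend on the $l$-th test.

In the event under consideration, $C^l$ accepts an answer $w^l$ with $w^l_a\in L_a(C^l_a)$ for all $a$. By lemma 2, this has probability at most $(q\lambda)^qs$. Summing over the choices gives the second term of (6). □

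We apply lemma 3 to two families of words.

**Proposition 4.** *Fix $D\ge2$. From a binary ($q=2$) constraint system one can build, in time $M^{O(1)}$, an option system of width $D$ and an integer $P$ with the following properties. If the value is 1, then $\tau_D\le P$. If the value is at most $s$, then $\tau_2>RP$, where $R=s^{-1/2}/(12D^3)$.*

**Proof.** Take $D$ distinct words in $[2]^r$, with $r=\lceil\log D\rceil\le D$. They are 2-separating. If $|X|\le RP$, then (6) with $\lambda=4DR$ is at most

$$\frac14+64\,rD^4R^2s\le\frac14+\frac{64}{144}<1.$$

So some group is not 2-hit by $X$. □

**Proposition 5.** *Fix $0<\epsilon\le1$. From a $q$-ary constraint system one can compute integers $D,P\ge2$ and $Q$, all at most $M^{O(q^2)}$, such that the following holds. For every integer $\mu\ge1$ one can build, in time polynomial in $\mu M^{q^2}$, an option system of width $\mu D$, with $Q$ options in all and congestion at most $Q$, such that:*

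*(i) if the value is 1, then $\tau_{\mu D}\le\mu P$;*

*(ii) if the value is at most $s$, then $\tau_{\lceil\epsilon\mu D\rceil}>R\mu P$, where $R=s^{-1/q}/2^{O(q\log q)}$.*

**Proof.** Put $r=\lceil q\ln(2/\epsilon)\rceil$ and take all $D=q^r$ words. A set of words that misses a letter at every coordinate has size at most $(q-1)^r$. So the words are $t$-separating for $t=(q-1)^r+1$, and

$$t-1\le e^{-r/q}D\le\epsilon D/2.$$

Let $P$ and $Q$ be the numbers of positions and options of the product system. Make $\mu$ disjoint copies of its elements. Keep the groups, and replace each option by the concatenation of its $\mu$ copies. The entries of an option remain distinct, so the congestion is at most $|G|\le Q$. Claim (i) follows from lemma 3.

For (ii), set

$$R=\frac{\epsilon}{8qD^2}\Big(\frac{\epsilon}{8rs}\Big)^{1/q},\qquad\lambda=\frac{8DR}{\epsilon}.$$

Let $|X|\le R\mu P$, and let $X_1,\dots,X_\mu$ be the parts of $X$ in the copies. Apply (6) to each part and average over the parts. Each of the two terms contributes at most $\epsilon/8$. Hence some group of the product system is $t$-hit by at most $\epsilon\mu/4$ of the parts. Every concatenated option of this group has at most

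$$\frac{\epsilon\mu}{4}\,D+\mu(t-1)\le\frac34\,\epsilon\mu D$$

entries in $X$. So $X$ does not $\lceil\epsilon\mu D\rceil$-hit this group. □

Copying increases the width while the congestion and the number of options stay bounded by $Q$. This is what will allow equal capacities and unit costs.

## 5 Option systems of bounded congestion

When the width and the congestion are constants, we obtain a gap linear in $t$. We sample the groups at random and take a union bound, as is usual for bounded-degree problems [21].

A *Label Cover* instance is a bipartite graph $(U,V,E)$ with a map $\pi_e:A\to A'$ on each edge. Labels $a\in A$ for $u$ and $b\in A'$ for $v$ satisfy $e=uv$ if $\pi_e(a)=b$. The value is the largest fraction of edges that one labeling satisfies.

By Raz's theorem [19], applied to the regular formulas of [12], there is a constant $c_0\ge1$ with the following property. For every fixed $s\le1/2$, it is NP-hard to distinguish value 1 from value at most $s$, on biregular instances with $|U|\ge|V|$ and $|A|,|A'|\le s^{-c_0}$.

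**Proposition 6.** *Fix integers $K\ge t\ge32$, and let $s=K^{-7}$. Given such a Label Cover instance, a randomized polynomial-time procedure either certifies that the value is below 1, or builds an option system of width $K$ and congestion at most $K$. If the value is 1, then $\tau_K\le3|U|$. If the value is at most $s$, the probability that it builds a system with $\tau_t\le t|U|/(112c_0)$ is at most $K^{-|U|}$.*

**Proof.** The elements are the pairs $(u,a)\in U\times A$. Create $\lceil|U|/|V|\rceil$ groups for each $v\in V$, so that $|U|\le|G|\le2|U|$. For each group, independently draw $K$ uniform edges $e_h=u_hv$ at its vertex $v$. Its options are all tuples

$$\big((u_1,a_1),\dots,(u_K,a_K)\big)\quad\text{with}\quad\pi_{e_1}(a_1)=\dots=\pi_{e_K}(a_K).$$

If some group has no option, the value is below 1. We reduce the congestion at the end of the proof.

Suppose that the value is at most $s$. Put $R=t/(112c_0)\le K$, and fix a set $X$ with $|X|\le R|U|$. Let $L(u)=\{a:(u,a)\in X\}$. Call $u$ *heavy* if $|L(u)|>K^4$, and *light* otherwise.

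Let $\eta_v$ be the fraction of edges at $v$ whose other end is heavy. By biregularity, the mean of $\eta_v$ is at most $R/K^4\le K^{-3}$. Let $p_v(b)$ be the fraction of edges $e=uv$ at $v$ such that $u$ is light and $b\in\pi_e(L(u))$. Then $\sum_bp_v(b)\le K^4$.

Label each $v$ by a maximizer of $p_v$, and each light $u$ with $L(u)\neq\emptyset$ by a uniform member of $L(u)$. The expected fraction of satisfied edges is at least $K^{-4}$ times the mean of $\max_bp_v(b)$. This mean is therefore at most $K^4s=K^{-3}$. By Markov's inequality, at least half of the vertices $v$ satisfy

$$\eta_v+\max_bp_v(b)\le4K^{-3}\le K^{-2}.\tag{7}$$

Consider a group at such a vertex, and put $z=\lceil t/2\rceil$. If $X$ $t$-hits the group, then either $z$ of its drawn edges have a heavy end, or $z$ of them are counted in $p_v(b)$ for one label $b$. By (7), this has probability at most

$$(K\eta_v)^z+K^z\sum_bp_v(b)^z\le K^{-z}+K^{z+4-2(z-1)}\le K^{7-t/2}\le K^{-t/4}.$$

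There are at least $|U|/2$ such groups, and they are drawn independently. So $X$ $t$-hits all groups with probability at most $K^{-t|U|/8}$.

The number of sets $X$ with $|X|\le R|U|$ is at most

$$|A|^{R|U|}\Big(1+\frac1{|A|}\Big)^{|U||A|}\le K^{(7c_0R+1)|U|}=K^{(t/16+1)|U|}.$$

Since $t\ge32$, the probability that one of them $t$-hits all groups is at most $K^{-|U|}$.

Finally, suppose that $u$ is drawn $m_u$ times in all. Divide these draws into $\lceil m_u/K\rceil$ batches of size at most $K$, and give each batch its own copy of the elements $(u,a)$. The congestion is now at most $K$. The number $\tau_t$ does not decrease, because identifying the copies turns a $t$-hitting set of the new system into one of the old. There are at most $|U|+|G|\le3|U|$ batches. If the value is 1, a satisfying labeling selects one element per batch, and these elements $K$-hit every group. □

## 6 Conclusion

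We now combine the propositions. All the lower bounds below hold on instances with $c_{ij}\in\{0,\infty\}$, two demand values and at most three eligible sites per customer. By proposition 1(a), they also hold when a feasible solution is part of the input. The main result is the case $\theta=1$ of the first theorem.

**Theorem 1.** *Fix a rational $\theta\in(0,1]$, and consider CFLP with a common capacity $K$ and demands at most $\theta K$. There is a $(1+\theta,\,O(\ln n))$-approximation. For every fixed $\epsilon\in(0,\theta]$, even when all construction costs equal 1, there is no $(1+\theta-\epsilon,\,R)$-approximation*

*(i) with $R=2^{(\log n)^{1-\delta}}$, for any fixed $\delta\in(0,1)$, unless* P = NP*;*

*(ii) with $R=n^{1/(\log\log n)^c}$, for some constant $c$, unless* NP $\subseteq$ QP*.*

**Proof.** The algorithm is that of proposition 2. For the lower bounds, apply proposition 5, and denote its gap by $R_0$. Take $\mu$ equal to $Q$ times the numerator of $\theta$. Then $K=\mu D/\theta$ is an integer, and it is at least the width and at least the congestion.

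Form $\Gamma(K,K)$ and give every site cost 1. There are fewer than $2Q\le\mu P$ selectors and relays. If the formula is satisfiable, proposition 1(a) gives $\mathrm{OPT}\le2\mu P$.

An assignment with overload $1+\theta-\epsilon$ has integer loads at most $K+\mu D-\epsilon K$, hence at most $K+\mu D-\lceil\epsilon\mu D\rceil$. If the formula is unsatisfiable, proposition 1(b) shows that it costs more than $R_0\mu P$. So an algorithm with ratio at most $R_0/2$ decides satisfiability. Moreover, $n+m\le M^{O(q^2)}$.

For (i), use lemma 1(c) with $\delta/2$ in place of $\delta$. Then $n\le\nu^{O(1)}$ and $\log R_0=\Omega((\log\nu)^{1-\delta/2})$.

For (ii), use lemma 1(d). For some constant $c_1$ and all large $\nu$,

$$\log n\le(\log\nu)(\log\log\nu)^{c_1}\qquad\text{and}\qquad\log R_0\ge\frac{\log\nu}{(\log\log\nu)^{c_1}}.$$

The reduction takes quasi-polynomial time, and any $c>2c_1$ will do. □

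For bounded integer demands, the threshold can be located to a single unit of load.

**Theorem 2.** *Fix $D\ge2$, and consider CFLP with arbitrary integer capacities and integer demands at most $D$. There is a $(2-1/D,\,O(\ln n))$-approximation. For $1\le\rho<2-1/D$, even when $f_j\in\{0,1\}$, there is no $(\rho,R)$-approximation*

*(i) with $R=(\log n)^c$, for any constant $c$, unless* P = NP*;*

*(ii) with $R=2^{(\log n)^{1-\delta}}$, for any fixed $\delta\in(0,1)$, unless* NP $\subseteq$ QP*.*

**Proof.** Proposition 2 gives loads at most $K_j+\min(D,K_j)-1\le(2-1/D)K_j$.

For the lower bounds, form $\Gamma(D,|G|)$ from the system of proposition 4. With overload $\rho$, selectors and relays have load at most $2D-2$, so proposition 1(b) applies with $t=2$. An algorithm with ratio at most $s^{-1/2}/(12D^3)$ would therefore decide satisfiability. Here $n\le M^{O(1)}$. For (i), use lemma 1(a) with $b>2c$. For (ii), use lemma 1(b) with $b>1/\delta$, so that $b>(b+1)(1-\delta)$. □

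**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all fixed integers $K\ge t\ge32$. Consider CFLP with common capacity $K$, demands in $\{1,K\}$ and $f_j\in\{0,1\}$. Unless* NP $\subseteq$ BPP*, there is no $(2-t/K,\,ct)$-approximation.*

**Proof.** Form $\Gamma(K,K)$ from the system of proposition 6, and apply proposition 1. With $c=1/(336c_0)$, such an algorithm would distinguish the two cases of Label Cover with error probability at most $K^{-|U|}$. □

On the instances used for theorem 3, the ratio is $H(K)$ at overload 2 (section 3) and $\Omega(\epsilon K)$ at overload $2-\epsilon$, for large $K$. Construction costs cannot account for more than a linear factor. Indeed, a site serves at most $K$ customers in a feasible solution, so replacing construction costs by connection costs $c_{ij}+f_j$ loses at most a factor $K$.

Three questions remain. First, we do not obtain a polynomial lower bound from P $\ne$ NP alone. The proof of theorem 1 gives $R=n^{\Omega(1)}$ under P $\ne$ NP and the sliding scale conjecture [5], which provides $q=O(1)$, $s=\nu^{-\Omega(1)}$ and $M=\nu^{O(1)}$. Second, we do not know whether loads $2K-t$ allow a ratio $O(t+\ln K)$ for equal capacities when $t/K$ is small. Third, our reduction needs a closed site to accept no customer at all. It therefore gives no new bound for the makespan problem of [16], in which every machine is available.
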